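# A short proof of sure screening for inverse probability weighted quantile utilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the sure screening theorem of Wang, Gao and Lai for ultrahigh dimensional data with responses missing at random. The square root of the marginal utility is a norm, so the triangle inequality and three applications of Hoeffding's bounds suffice. We assume a tail bound on the estimated propensities and quantile, which is weaker than what the original proof uses implicitly. We prove this tail bound for truncated sparse logistic fits combined with the weighted sample quantile, and show that it cannot simply be omitted. When inactive predictors have small utilities, the same argument covers the model average index, for which one published exponent must be corrected.

**Key words:** Feature screening, missing at random, sure screening property, Hoeffding's inequality

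## 1. Introduction

Feature screening reduces a very large set of predictors by ranking them with a marginal utility. Its basic guarantee, the sure screening property of [1], is that all active predictors are retained with probability tending to one.

For complete data, [2] introduced a conditional quantile utility and established this property. For responses missing at random, [3] added inverse probability weights and averaged over several quantile levels, obtaining the MMACQ procedure. The main result there, Theorem 2.1, is an exponential bound for the weighted utility. Its proof, modelled on [2], expands the utility into U-statistics of orders two and three. Each is compared with its plug-in version through a Taylor expansion and then bounded by a permutation argument.

We take the square root of the utility instead of expanding it. The problem becomes linear, and only sums of bounded independent variables appear. No U-statistics, Taylor expansions or uniform empirical process inequalities are needed for this theorem.

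The ingredients have precedents. [4] and [5] analysed other screening indices through the errors of empirical distribution functions. [6] controlled an estimated quantile through the average error of the quantile scores, as we do in our first step. The square root form of Hoeffding's bound [7] goes back to [8] for binomial variables. Our treatment of the logistic fit is a finite version of the likelihood ratio method of [9]. Weighted sample quantiles are standard [10], and the damage caused by small propensities is well known [11].

One qualification is necessary. The proof in [3] uses $O_p(n^{-1/2})$ rates for the estimated propensities and quantile as though they were sure bounds. A rate in probability does not give an exponential tail, and the first bound of that theorem can fail under its three listed conditions alone. We therefore state the missing condition, in a weaker form than [3] uses. We then prove it from scratch for a concrete class of estimators. No lemma of [3] is used.

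Section 2 describes the procedure and states the results. Section 3 gives two counterexamples, and Section 4 concludes. The proofs are in Section 5.

## 2. Model Average Feature Screening

Let $(\boldsymbol X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(\boldsymbol X,Y,\delta)$, where $\boldsymbol X=(X_1,\ldots,X_p)^T$. The dimension and the distribution may depend on $n$, but constants do not. The response $Y_i$ is observed when $\delta_i=1$, and it is missing at random:
$$P(\delta_i=1\mid \boldsymbol X_i,Y_i)=P(\delta_i=1\mid \boldsymbol X_i)=:P_i.$$

### 2.1. Screening method

Fix $\tau\in(0,1)$ and let $q$ be the $\tau$ quantile of $Y$. Let $\mathcal A_\tau$ index the predictors on which the conditional quantile $Q_\tau(Y\mid\boldsymbol X)$ depends, and put $a_n=|\mathcal A_\tau|$.

Let $\hat P_i>0$ and $\hat q$ be any estimators of $P_i$ and $q$. They may depend on the whole sample. Write $w_i=\delta_i/P_i$ and $\hat w_i=\delta_i/\hat P_i$, and define
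$$d_k(t)=E\big[\{\tau-I(Y<q)\}I(X_k<t)\big],\qquad \hat d_k(t)=\frac1n\sum_{i=1}^n\hat w_i\{\tau-I(Y_i<\hat q)\}I(X_{ik}<t).$$
The utility, its estimate and the selected set are
$$u_k=E\,d_k(X_k)^2,\qquad \hat u_k=\frac1n\sum_{j=1}^n\hat d_k(X_{jk})^2,\qquad \hat{\mathcal A}_\tau=\{k:\hat u_k\ge\lambda\},$$
where $\lambda=cn^{-\alpha}$ with constants $c>0$ and $0\le\alpha<1/2$. In [3], $u_k$ and $\hat u_k$ are written $\|d_k^*\|$ and $\|\hat d_k^*\|$.

For the model average, take levels $\tau_1<\cdots<\tau_m$ and mark quantities at level $\tau_s$ by the subscript $s$. Put
$$\omega_s=\frac1{|\mathcal A_{\tau_s}|}\sum_{k\in\mathcal A_{\tau_s}}u_{k,s},\qquad R_k=\frac{\sum_s\omega_sI(k\in\mathcal A_{\tau_s})}{\sum_s\omega_s}.$$
Define $\hat\omega_s$ and $\hat R_k$ in the same way from $\hat u_{k,s}$ and $\hat{\mathcal A}_{\tau_s}$, with $0/0=0$. The global active set $\mathcal A$ indexes the predictors on which the conditional law of $Y$ depends. It is estimated by $\hat{\mathcal A}=\{k:\hat R_k\ge\lambda\}$.

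### 2.2. Sure screening properties

The estimators $\hat P_i$ and $\hat q$ enter only through
$$W=\frac1n\sum_{i=1}^n|\hat w_i-w_i|,\qquad G(\varepsilon)=\{W\le\varepsilon,\ |\hat q-q|\le\varepsilon\},\qquad \gamma(\varepsilon)=1-P(G(\varepsilon)).$$
We use the following conditions.

- C1. $u_k\ge2\lambda$ for all $k\in\mathcal A_\tau$.
- C2. For positive constants $\rho,f_0,f_1$, the variable $Y$ has a density between $f_0$ and $f_1$ on $[q-\rho,q+\rho]$.
- C3. $P_i\ge\ell$ for a constant $\ell>0$.
- C4. For each $\eta>0$ there are constants $C,b>0$ with $\gamma(\eta n^{-\alpha})\le C\exp(-bn^{1-2\alpha})$.

**Remark:** Conditions (C1)–(C3) follow from those of [3], which also require $\alpha<1/4$ and a bounded derivative of the density. The sure bounds of order $n^{-1/2}$ used in the proof in [3] give $\gamma(\eta n^{-\alpha})=0$ for large $n$, and hence (C4).

Put $L=\max(2f_1,1/\rho)$ and $K=(L+5)/\ell$. By (C2), $P(|Y-q|\le\varepsilon)\le L\varepsilon$ for every $\varepsilon>0$.

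**Theorem 2.1.** *(Sure screening property) Under (C2) and (C3), for all $n$, $k$ and $\varepsilon>0$,*
$$P\Big(\big|\sqrt{\hat u_k}-\sqrt{u_k}\big|>K\varepsilon,\ G(\varepsilon)\Big)\le5n\exp(-n\varepsilon^2).\tag{1}$$
*Under (C1)–(C4), there are constants $C,b>0$ such that*
$$P\Big(\max_{1\le k\le p}|\hat u_k-u_k|\ge cn^{-\alpha}\Big)\le Cp\exp(-bn^{1-2\alpha}),\tag{2}$$
$$P\big(\mathcal A_\tau\subseteq\hat{\mathcal A}_\tau\big)\ge1-Ca_n\exp(-bn^{1-2\alpha}).\tag{3}$$

Bounds (2) and (3) are the two conclusions of Theorem 2.1 of [3]. The additional terms there, with exponent $n^{3-2\alpha}$, are of smaller order.

Inequality (1) gives more. Take $K\varepsilon=0.4\sqrt\lambda$ and note that $\sqrt2-0.4>1$. Under (C1)–(C3) alone,
$$P\big(\mathcal A_\tau\not\subseteq\hat{\mathcal A}_\tau\big)\le5na_n\exp\big(-0.16\,cn^{1-\alpha}/K^2\big)+\gamma\big(0.4\sqrt\lambda/K\big).$$
So if $W$ and $\hat q-q$ are only known to be $O_p(n^{-1/2})$, sure screening still holds with probability tending to one whenever $\log a_n=o(n^{1-\alpha})$.

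For the model average we need one more condition. The proof in [3] uses the stronger assumption that inactive utilities are zero.

- C5. Each $\mathcal A_{\tau_s}$ is nonempty, and $u_{k,s}\le\lambda/2$ for $k\notin\mathcal A_{\tau_s}$.

**Theorem 2.2.** *(Model average) Assume (C5), and (C1)–(C3) at every level with common constants. Put $\Gamma=\sum_s\gamma_s$. There are constants $b,\eta>0$ such that*
$$P\Big(\max_k|\hat R_k-R_k|\ge cn^{-\alpha}\Big)\le5nmp\exp(-bn^{1-3\alpha})+\Gamma(\eta n^{-3\alpha/2}).\tag{4}$$
*If also $R_k\ge2\lambda$ for all $k\in\mathcal A$, as assumed in [3], then*
$$P\big(\mathcal A\not\subseteq\hat{\mathcal A}\big)\le5nmp\exp(-bn^{1-\alpha})+\Gamma(\eta n^{-\alpha/2}).\tag{5}$$

If (C4) holds uniformly over the levels and $\log p=o(n^{1-\alpha})$, the right side of (5) is $O\{m\exp(-b'n^{1-2\alpha})\}$ for some $b'>0$. This gives the screening bound in Theorem 2.2 of [3] for that range of $p$. The other bound in that theorem has $n^{1-2\alpha}$ where (4) has $n^{1-3\alpha}$. Example 3.2 shows that the published exponent is false for $\alpha>0$ and that ours is sharp.

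It remains to verify (C4). Let $\sigma(x)=1/(1+e^{-x})$ and assume, as [3] does, that $P_i=\sigma(\boldsymbol X_i^T\beta)$. Given an estimate $\hat\beta$ and a constant $\ell_0\in(0,\ell]$, set
$$\hat P_i=\max\{\ell_0,\sigma(\boldsymbol X_i^T\hat\beta)\},\qquad \hat q=\inf\Big\{y:\sum_i\hat w_i\{I(Y_i\le y)-\tau\}\ge0\Big\},\tag{6}$$
with $\hat q=0$ if no response is observed.

**Theorem 2.3.** *(Estimated weights and quantile) Assume (C2), (C3) and the logistic model, and use the estimators (6). Fix $r\ge0$ and a family of $N$ subsets of $\{1,\ldots,p\}$, each of size at most $\nu$. Let $\mathcal E$ be the event that $\hat\beta$ is supported in one of these subsets and has log-likelihood at least that of $\beta$ minus $r$. There is $b>0$, depending only on $\ell_0$ and $f_0$, such that*
$$\gamma(\varepsilon)\le P(\mathcal E^c)+6Nn^{2\nu}\exp(r/2-bn\varepsilon^2),\qquad0<\varepsilon<\rho.$$
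*In particular, (C4) holds if $P(\mathcal E)=1$ and $\log N+\nu\log n+r=o(n^{1-2\alpha})$.*

No moment or eigenvalue condition on the covariates is needed. The following cases are covered.

- The proof in [3] takes the support of $\beta$ to be selected correctly with probability one. Maximizing the log-likelihood on that support, to within $1$, gives $P(\mathcal E)=1$ with $N=r=1$. Then (2) and (3) hold for the estimators (6) under (C1)–(C3), provided the support has size $o(n^{1-2\alpha}/\log n)$.
- If the support is unknown but has size at most $\nu$, maximizing over all supports of size $\nu$ gives $P(\mathcal E)=1$ with $N\le p^\nu$ and $r=1$.
- For a global maximizer of the SCAD-penalized likelihood over a screened set, take $N\le p^\nu$ and let $r$ be the total penalty at $\beta$, with fixed tuning parameters. Then $\mathcal E$ occurs whenever the screened set contains the support of $\beta$ and the fit has at most $\nu$ nonzero entries.

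We do not prove tail bounds for the particular preliminary selection step and nonparametric quantile estimator that [3] takes from other papers. Theorems 2.1 and 2.2 apply to them through $\gamma$.

## 3. Examples

**Example 3.1** (Conditions (C1)–(C3) do not imply (2))**.** Let $V\ge0$ satisfy $P(V=0)=1/2$ and $P(V>x)=x^{-5}/2$ for $x\ge1$. Put
$$X_1=V+I(V=0),\qquad X_2=V,\qquad P(\delta=1\mid\boldsymbol X)=\sigma(X_1-X_2).$$
Let $Y=X_3$ be standard normal and independent of $(V,\delta)$. Then (C1)–(C3) hold with $p=3$, $\alpha=0$ and small $c$. Estimate $P_i$ by untruncated maximum likelihood on the true support $\{1,2\}$, and let $\hat q$ be arbitrary.

The fit exists outside an event of exponentially small probability. The likelihood factors over $\{V_i=0\}$ and $\{V_i>0\}$. On the latter set $\hat P_i=\sigma(\hat zV_i)$, where $\hat z$ is the root of the decreasing function $U(z)=\sum_iV_i\{\delta_i-\sigma(zV_i)\}$. For $t=n^{-1/2}\log n$, the bound $\sigma'\le1/4$ gives
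$$tU(-t)\le\sum_i\big\{tV_i(\delta_i-\tfrac12)+t^2V_i^2/4\big\},$$
and this inequality holds term by term.

Split the observations $2,\ldots,n$ into $J=\lceil\log n\rceil^2$ nearly equal blocks, whose sizes are asymptotic to $t^{-2}$. The right side, summed over one block, converges in law to a nondegenerate normal variable. It is therefore at most $-1$ with probability at least some $\kappa>0$, for large $n$. So with probability at least $\kappa^J$, these observations contribute at most $-J/t\le-\sqrt n\log n$ to $U(-t)$.

Independently, with probability of order $n^{-5/2}$, we have $\delta_1=1$, $V_1\in[2\sqrt n,4\sqrt n]$ and $X_{13}<\max_jX_{j3}$. On both events $U(-t)<0$ for large $n$. Hence $\hat z<-t$ and $\hat P_1\le e^{-tV_1}\le n^{-2}$.

Put $\tau_0=\min(\tau,1-\tau)$. The values of $\hat d_3$ at $X_{13}$ and at the next larger sample point then differ by at least $n\tau_0$, so $\hat u_3\ge n\tau_0^2/4$. Thus
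$$P(|\hat u_3-u_3|\ge c)\ge\exp(-C\log^2n)$$
for large $n$, and (2) fails.

**Example 3.2** (The exponent in (4) is sharp)**.** Let $0<\alpha<1/3$. Let $(X_1,X_2)$ be uniform on $\{-1,1\}^2$, and give $Y$ the conditional density
$$1+\sin(4\pi y)\{v_1X_1I(y<1/2)+v_2X_2I(y\ge1/2)\},\qquad0<y<1.$$
Let $\delta$ be an independent fair coin, and take $\tau_1=1/4$, $\tau_2=3/4$. Then $Y$ is uniform and $\mathcal A_{\tau_s}=\{s\}$. Direct integration gives
$$u_{k,s}=\frac{v_s^2}{32\pi^2}I(k=s),\qquad R_1=\frac{v_1^2}{v_1^2+v_2^2}.$$

Fix $v_2=n^{-\alpha/2}/4$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the full sample when $v_1=v_2$ and when $v_1=(1+n^{-\alpha})v_2$. Both satisfy the assumptions of Theorem 2.2 with $c=1/(1024\pi^2)$. They have the same propensities and marginal quantiles, so $\Gamma=0$ is attainable. Their values of $R_1$ differ by at least $n^{-\alpha}/5>2\lambda$.

The chi-square divergence for one observation is at most $\frac43(n^{-\alpha}v_2)^2\le n^{-3\alpha}$. By Cauchy–Schwarz, every event $B$ satisfies
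$$\mathbb P_1(B)^2\le\exp(n^{1-3\alpha})\,\mathbb P_0(B).$$
Following Le Cam's two-point method, let $B$ be the event that a given estimator is at distance less than $\lambda$ from the value of $R_1$ under $\mathbb P_1$. Either $\mathbb P_1(B^c)\ge1/2$ or $\mathbb P_0(B)\ge\frac14\exp(-n^{1-3\alpha})$.

So under one of the two laws, every estimator errs by at least $\lambda$ with probability at least $\frac14\exp(-n^{1-3\alpha})$. This rules out the bound $O\{n\exp(-bn^{1-2\alpha})\}$ that Theorem 2.2 of [3] asserts here when $\alpha<1/4$.

## 4. Conclusion

Taking a square root reduces the sure screening theorem for the weighted quantile utility to three bounds on independent sums. The estimated weights and quantile contribute one error probability, common to all predictors. For truncated sparse logistic fits and the weighted sample quantile, Theorem 2.3 bounds this probability without conditions on the tails of the covariates.

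## 5. Supplementary material: Technical Proofs

**Lemma 5.1.** *Let $Z_1,\ldots,Z_n$ be independent, with average $\bar Z$ and $\mu=E\bar Z$, and let $\varepsilon>0$.*

*(a) If each $Z_i$ lies in an interval of length $B$, then $P(\bar Z-\mu>B\varepsilon)$ and $P(\mu-\bar Z>B\varepsilon)$ are each at most $e^{-2n\varepsilon^2}$.*

*(b) If $0\le Z_i\le1$, then $P(|\sqrt{\bar Z}-\sqrt\mu|>\varepsilon)\le2e^{-n\varepsilon^2}$.*

*Proof.* Part (a) is Theorem 2 of [7]. For (b) we may assume $0<\mu<1$. By Theorem 1 of [7], the probability that $\bar Z$ lies beyond $x\in(0,1)$, on the side away from $\mu$, is at most $e^{-nD}$, where
$$D=x\log\frac x\mu+(1-x)\log\frac{1-x}{1-\mu}.$$
Since $\log y\ge2(1-y^{-1/2})$,
$$D\ge2-2\sqrt{x\mu}-2\sqrt{(1-x)(1-\mu)}\ge(\sqrt x-\sqrt\mu)^2.$$
Take $\sqrt x=\sqrt\mu\pm\varepsilon$. If this value is outside $(0,1)$, the corresponding event is empty. □

**Proof of Theorem 2.1.** We may assume $\varepsilon\ge1/n$, since otherwise the right side of (1) exceeds one. Fix $k$, write $\|g\|_n^2=n^{-1}\sum_jg(X_{jk})^2$, and let
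$$\tilde d_k(t)=\frac1n\sum_{i=1}^nw_i\{\tau-I(Y_i<q)\}I(X_{ik}<t).$$
The summands lie in an interval of length $1/\ell$. They have mean $d_k(t)$, because $E(w_i\mid\boldsymbol X_i,Y_i)=1$. Also $|d_k|\le1$. Since $\sqrt{\hat u_k}=\|\hat d_k\|_n$, the triangle inequality gives
$$\big|\sqrt{\hat u_k}-\sqrt{u_k}\big|\le\|\hat d_k-\tilde d_k\|_n+\|\tilde d_k-d_k\|_n+\big|\|d_k\|_n-\sqrt{u_k}\big|.$$

*First term.* The indicators $I(Y_i<\hat q)$ and $I(Y_i<q)$ agree unless $|Y_i-q|\le|\hat q-q|$. So on $G(\varepsilon)$, for all $t$,
$$|\hat d_k(t)-\tilde d_k(t)|\le\varepsilon+\frac1{n\ell}\sum_iI(|Y_i-q|\le\varepsilon).$$
By Lemma 5.1(a), the right side is at most $(L+2)\varepsilon/\ell$, except with probability $e^{-2n\varepsilon^2}$.

*Second term.* Given $X_{jk}$, the summands of $\tilde d_k(X_{jk})$ are independent. The $j$th is zero, and the others have mean $d_k(X_{jk})$. By Lemma 5.1(a) and a union bound over $j$,
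$$\max_j|\tilde d_k(X_{jk})-d_k(X_{jk})|\le\varepsilon/\ell+1/n\le2\varepsilon/\ell,$$
except with probability $2ne^{-2n\varepsilon^2}$.

*Third term.* By Lemma 5.1(b) with $Z_j=d_k(X_{jk})^2$, this term is at most $\varepsilon$, except with probability $2e^{-n\varepsilon^2}$.

Adding the three bounds proves (1).

Now take $K\varepsilon=h:=\min(c,1)n^{-\alpha}/4$. If $|\sqrt{\hat u_k}-\sqrt{u_k}|\le h$, then $|\hat u_k-u_k|\le h(2+h)<\lambda$. For every nonempty $S\subseteq\{1,\ldots,p\}$, (1) and (C4) therefore give
$$P\Big(\max_{k\in S}|\hat u_k-u_k|\ge\lambda\Big)\le5n|S|e^{-n\varepsilon^2}+\gamma(\varepsilon)\le C|S|\exp(-bn^{1-2\alpha}),$$
where the factor $n$ is absorbed because $\alpha<1/2$. The choice $S=\{1,\ldots,p\}$ gives (2). The choice $S=\mathcal A_\tau$, together with (C1), gives (3). □

**Proof of Theorem 2.2.** Let $0<\theta\le1/10$. By (1), except with probability
$$5nmp\exp(-n\theta^2\lambda/K^2)+\Gamma(\theta\sqrt\lambda/K),$$
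we have $|\sqrt{\hat u_{k,s}}-\sqrt{u_{k,s}}|\le\theta\sqrt\lambda$ for all $k$ and $s$. On this event, (C1) and (C5) give $\hat{\mathcal A}_{\tau_s}=\mathcal A_{\tau_s}$ for every $s$.

For $k\in\mathcal A_{\tau_s}$, the ratio $\hat u_{k,s}/u_{k,s}$ lies in $[(1-\theta)^2,(1+\theta)^2]$. Hence so does $\hat\omega_s/\omega_s$, and
$$|\hat R_k-R_k|\le\Big\{\Big(\frac{1+\theta}{1-\theta}\Big)^2-1\Big\}R_k\le5\theta R_k.$$

Note that $R_k\le1$, and that $\lambda\le1/2$ by (C1). Taking $\theta=\lambda/6$ proves (4). Taking $\theta=1/10$ gives $\hat R_k\ge R_k/2\ge\lambda$ for $k\in\mathcal A$, which proves (5). □

**Proof of Theorem 2.3.** Put $g=\min(1,f_0/3)$, $h=g\ell_0^2\varepsilon/2$ and $b=g^2\ell_0^4/8$, so that $b\varepsilon^2=h^2/2$. We may assume $h\ge1/n$, since otherwise the bound exceeds one.

*The weights.* Condition on the covariates. For $\pi\in(0,1)^n$, let
$$\Lambda(\pi)=\prod_i\Big(\frac{\pi_i}{P_i}\Big)^{\delta_i}\Big(\frac{1-\pi_i}{1-P_i}\Big)^{1-\delta_i}.$$
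Writing $\pi_i=\sin^2x_i$ and $P_i=\sin^2y_i$ with $x_i,y_i\in(0,\pi/2)$, we have $|\pi_i-P_i|\le|\sin(x_i-y_i)|$. Hence
$$E\sqrt{\Lambda(\pi)}=\prod_i\cos(x_i-y_i)\le\exp\Big\{-\frac12\sum_i(\pi_i-P_i)^2\Big\}.\tag{7}$$

Round $\sigma_i=\sigma(\boldsymbol X_i^T\hat\beta)$ to $\hat\pi_i=\lceil n\sigma_i\rceil/(n+1)$. Then $|\hat\pi_i-\sigma_i|\le1/n$, and both $\sigma_i/\hat\pi_i$ and $(1-\sigma_i)/(1-\hat\pi_i)$ are at most $1+1/n$. So $\Lambda(\hat\pi)\ge e^{-1-r}$ on $\mathcal E$.

For a given support, $\hat\pi$ is determined by which of the $H=n(n-1)$ inequalities $\boldsymbol X_i^T\hat\beta>\sigma^{-1}(j/n)$, $1\le j<n$, hold. Raising the thresholds slightly places representatives of the distinct patterns in distinct open regions of a hyperplane arrangement. In $\mathbb R^\nu$, $H$ hyperplanes form at most $\sum_{j\le\nu}\binom Hj\le(H+1)^\nu\le n^{2\nu}$ regions [12, Section 6.1]. Thus, on $\mathcal E$, the vector $\hat\pi$ belongs to a set of at most $Nn^{2\nu}$ vectors determined by the covariates.

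Apply Markov's inequality and (7) to each vector in this set with $\sum_i(\pi_i-P_i)^2>nh^2$. Outside an event of probability at most
$$P(\mathcal E^c)+Nn^{2\nu}\exp\{(1+r-nh^2)/2\},$$
we obtain $\sum_i(\hat\pi_i-P_i)^2\le nh^2$, and hence $n^{-1}\sum_i|\sigma_i-P_i|\le2h$. Truncation at $\ell_0\le P_i$ cannot increase these errors. Therefore $W\le2h/\ell_0^2=g\varepsilon$.

*The quantile.* The average $n^{-1}\sum_iw_i\{I(Y_i\le y)-\tau\}$ has mean $P(Y\le y)-\tau$. By (C2), this mean is at least $f_0\varepsilon$ at $y=q+\varepsilon$ and at most $-f_0\varepsilon$ at $y=q-\varepsilon$. By Lemma 5.1(a), both averages are within $g\varepsilon$ of their means, except with probability $4\exp(-2n\ell^2g^2\varepsilon^2)$.

Replacing $w_i$ by $\hat w_i$ changes each average by at most $W\le g\varepsilon$. Since $2g<f_0$, the nondecreasing function in (6) is negative at $q-\varepsilon$ and positive at $q+\varepsilon$. So $|\hat q-q|\le\varepsilon$, and $G(\varepsilon)$ holds. Adding the exceptional probabilities, and using $2\ell^2g^2\ge b$ and $\sqrt e+4<6$, completes the proof. □
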